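# The Exact Accuracy Limit of Sequential Convex Fitting With Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

The robust truncated hinge loss support vector machine (RSVM) is defined by a nonconvex problem but computed by a sequence of convex fits. We determine how accurate such a computation can be. Suppose that there are $k$ classes and $d$ bounded inputs, that the Bayes rule is linear with a positive margin, and that the Bayes class has conditional probability at least $1-\eta>1/2$ everywhere. Consider population-level procedures that start from a constant and repeatedly minimize a penalized convex risk with a free intercept. Each loss may depend arbitrarily on the earlier fits. For polynomial kernels whose degree does not depend on the margin, the supremum of the accuracies that these procedures can guarantee is
$$\max\Big\{\frac1k,\ \frac{1-\eta}{\min(k,2^d)-1}\Big\}.$$
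In high dimension, with Lipschitz losses and inexact solvers, the limit holds for every bounded kernel until the cost becomes quasi-polynomial in the inverse margin. For $k\ge3$ and $d\ge2$, we also give distributions on whose large samples the d.c. algorithm returns the zero function, although the global RSVM solution is the Bayes rule.

KEY WORDS: Bounded label noise; d.c. algorithm; Dominating class; Moment matching; Multicategory classification; Truncation.

## 1. INTRODUCTION

Wu and Liu (2007) proposed the RSVM to limit the influence of outliers on the multicategory support vector machine (SVM) of Crammer and Singer (2001). Their theory turns on whether there is a *dominating class*, that is, a class with conditional probability above $1/2$. If there is one, then the hinge loss is Fisher-consistent. If there is not, then sufficient truncation restores consistency. They compute the RSVM by the difference convex (d.c.) algorithm, which solves a sequence of convex problems.

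Fisher consistency concerns global minimizers, and so two questions remain:

- Does the d.c. algorithm find a good classifier in the favorable case of a linear Bayes rule and a strongly dominating class?
- If not, how much can be gained by changing the loss, its decomposition, the penalty, or the kernel?

For two classes a good deal is known. Label noise can defeat a single convex fit (Long and Servedio 2010), although models that partition the input space escape that example (Mansour, Nock, and Williamson 2022). When the noise is at most $\eta$ at every point, a sequence of convex fits attains accuracy $1-\eta-\epsilon$ (Diakonikolas, Gouleakis, and Tzamos 2019). Efficient statistical query algorithms cannot do essentially better (Nasser and Tiegel 2022). Daniely, Linial, and Shalev-Shwartz (2014) proved lower bounds for convex losses with general kernels under adversarial noise.

For several classes, Diakonikolas, Ma, Ren, and Tzamos (2025) obtained statistical query lower bounds, which apply to a broader range of algorithms than ours. In their examples one row of the noise matrix is a mixture of the other rows, so some inputs have no dominating class. Positive results are available for Gaussian inputs (Diakonikolas, Iakovidis, and Ma 2026).

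In this article we answer both questions for a class of procedures that contains the d.c. algorithm. For polynomial kernels the answer is exact for every $k$, $d$, and $\eta$. The binary guarantee does not extend: with three classes, two inputs, and $\eta=.01$, the limit is 49.5%, while the Bayes accuracy is at least 99%. When $k\le2^d$, the limit exceeds random guessing if and only if $\eta<1/k$.

Section 2 defines the procedures and states the limit. Section 3 treats the d.c. algorithm on finite samples and gives a procedure that attains the limit. Section 4 contains a small example and Section 5 a discussion. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 The Model and the RSVM

Let $\mathbf X$ lie in the unit ball of $\Re^d$, let $Y\in\{1,\dots,k\}$ with $k\ge2$, and write $p_j(\mathbf x)=P(Y=j\mid\mathbf x)$. For $\mathbf z\in\Re^k$, the margin of class $y$ is $\min\mathbf g(\mathbf z,y)=z_y-\max_{j\ne y}z_j$. The accuracy of a classifier is the probability that it predicts $Y$.

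Throughout, $0<\eta<1/2$. Let $\mathcal P(k,d,\eta,\gamma)$ be the set of distributions for which there are functions $f_j^\circ(\mathbf x)=\mathbf w_j^T\mathbf x+b_j$ with $\|\mathbf w_j\|+|b_j|\le1/2$, and a class $y^\circ(\mathbf x)$, such that almost surely
$$\min\mathbf g(\mathbf f^\circ(\mathbf X),y^\circ(\mathbf X))\ge\gamma>0,\qquad p_{y^\circ(\mathbf X)}(\mathbf X)\ge1-\eta. \tag{1}$$
Thus $y^\circ$ is the Bayes rule. The second condition is also known as Massart noise.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$ with $K(\mathbf x,\mathbf x)\le1$. For a vector $\mathbf h$ of functions in $\mathcal H$, put $\|\mathbf h\|^2=\sum_j\|h_j\|_{\mathcal H}^2$. The polynomial kernel $K_t(\mathbf x,\mathbf x')=\{(1+\mathbf x^T\mathbf x')/2\}^t$ yields all polynomials of degree at most $t$.

The RSVM minimizes
$$J(\mathbf h)+C\sum_{i=1}^nT_s\big(\min\mathbf g(\mathbf f(\mathbf x_i),y_i)\big),\qquad T_s(u)=(1-u)_+-(s-u)_+, \tag{2}$$
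over $\mathbf f=\mathbf h+\mathbf b$ with $\sum_jf_j=0$. Here $s\le0$, $C>0$, and the intercept $\mathbf b$ is not penalized. A step of the d.c. algorithm solves the SVM problem with an added linear term for each observation whose current margin is strictly below $s$.

### 2.2 Sequential Convex Procedures

A *sequential convex procedure* computes vector-valued functions $\mathbf f^1,\dots,\mathbf f^T$, of any finite output dimensions. At step $r$, the function $\mathbf f^r=\mathbf h+\mathbf b$ minimizes
$$J_r(\mathbf h)+E\,L_r\big(\mathbf h(\mathbf X)+\mathbf b,\ Y;\ \mathbf f^1(\mathbf X),\dots,\mathbf f^{r-1}(\mathbf X)\big). \tag{3}$$
The loss $L_r$ is convex in its first argument and otherwise arbitrary. The penalty satisfies $J_r(\mathbf 0)=0$ and $0<J_r(\mathbf h)\le\infty$ for $\mathbf h\ne\mathbf 0$. A sum-to-0 constraint may be imposed, and the losses, penalties, and $T$ may be chosen adaptively. The final prediction is any function, possibly randomized, of $\mathbf f^1(\mathbf x),\dots,\mathbf f^T(\mathbf x)$.

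This definition covers the population version of the d.c. algorithm, started from a constant or from the SVM, with the $L_2$, $L_1$, or adaptive $L_1$ penalty. It covers other d.c. decompositions of the loss and iterative reweighting. It also covers boosting and tree growing when each base learner or split is a convex fit of the form (3).

To account for numerical effort, we say that a procedure has *cost* at most $R$ if it takes at most $R$ steps, each loss is $R$-Lipschitz in its first argument, $J_r(\mathbf h)\ge\|\mathbf h\|^2/R$, and the solver may return any function whose objective is within $1/R$ of the infimum. A guarantee at cost $R$ must hold for every such run.

### 2.3 Theoretical Properties

Define
$$m=\min(k,2^d)-1,\qquad A=A(k,d,\eta)=\max\Big\{\frac1k,\frac{1-\eta}{m}\Big\}.$$
Write $\pi_j=P(Y=j)$. Call a distribution *$t$-blind* if every $\pi_j$ is positive and the $k$ class-conditional distributions of $\mathbf X$ have the same moments up to degree $t$.

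**Proposition 1.** On a $t$-blind distribution, a sequential convex procedure that solves (3) exactly, with a polynomial kernel of degree at most $t$, produces only constant functions. Its accuracy is at most $\max_j\pi_j$.

Proposition 1 follows from Jensen's inequality. The real question is how balanced a blind distribution can be while it satisfies (1).

**Theorem 1.** For every $k\ge2$, $d\ge1$, $t\ge1$, and $\epsilon>0$, there are $\gamma>0$ and a finitely supported $t$-blind distribution in $\mathcal P(k,d,\eta,\gamma)$ with $\max_j\pi_j\le A+\epsilon$. If $m>(1-\eta)k$, then the classes can be taken equally likely.

A single distribution thus defeats every choice of losses, penalties, and tuning parameters, even a choice made with knowledge of that distribution. The next theorem shows that $A$ cannot be lowered.

**Theorem 2.** For every $k$, $\eta$, and $\epsilon>0$, there are a degree $t_0$ and constants $c_1,c_2$ with the following property. For all $d$ and $\gamma$, a sequential convex procedure with a polynomial kernel of degree at most $t_0$ and cost at most $c_1\gamma^{-c_2}$ has accuracy at least $A-\epsilon$ on all of $\mathcal P(k,d,\eta,\gamma)$. If $k\le2^d$, then the linear kernel suffices, with $c_2=2$.

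When $k\le2^d$, therefore, no fixed degree improves on the linear kernel in the worst case. When $k>2^d$, the dimension takes over from the number of classes. Informally, a rational function of bounded degree can compare the signs of two affine functions only where their magnitudes are comparable. In $\Re^d$ this leaves at most $d$ signs unresolved, and hence at most $2^d$ candidate classes. If all $2^d$ candidates are distinct, then an odd function splits them. The worst case has one candidate fewer. The count $2^d$ is reminiscent of the bound on fans in real algebraic geometry (Andradas, Bröcker, and Ruiz 1996), although our proof does not use that theory.

One might hope to escape through a Gaussian or other nonpolynomial kernel. In high dimension, this is not possible at polynomial cost.

**Theorem 3.** Fix $k$, $\eta$, and $\epsilon>0$. There are $c_3,c_4>0$ such that the following hold for all sufficiently small $\gamma$.

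a. Let $d\ge1/\gamma$, and let $K$ be any kernel with $K(\mathbf x,\mathbf x)\le1$. There is a distribution in $\mathcal P(k,d,\eta,\gamma)$ on which every sequential convex procedure with kernel $K$ and cost at most $\exp\{c_3\log^2(1/\gamma)\}$ has a run with accuracy at most $A+\epsilon$.

b. For every $d$, a procedure with a polynomial kernel of degree $O(\log(1/\gamma))$ and cost at most $\exp\{c_4\log^2(1/\gamma)\}$ has accuracy at least $1-\eta-\epsilon$ on all of $\mathcal P(k,d,\eta,\gamma)$.

For $k\ge3$ and $d\ge1/\gamma$, the cost of exceeding $A$ by a small constant is thus $\exp\{\Theta(\log^2(1/\gamma))\}$.

Our lower bounds are related to the high threshold degree of an intersection of two halfspaces (Minsky and Papert 1969; Sherstov 2013). The passage to general kernels uses the pattern matrix method of Sherstov (2011). Part b is included to show that part a is sharp. It adapts the rational approximation technique of Newman (1964) and Beigel, Reingold, and Spielman (1995), which Beygelzimer et al. (2019) applied to multicategory margins.

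## 3. ALGORITHMS

### 3.1 The d.c. Algorithm on a Finite Sample

A random sample is not exactly blind, so sampling error might be expected to move the d.c. algorithm away from the constants. For the truncated hinge loss this does not happen.

**Theorem 4.** Let $k\ge3$, $d\ge2$, and $t\ge1$. There are $\gamma,c_5,c_6>0$ and a distribution in $\mathcal P(k,d,\eta,\gamma)$ such that an independent sample of size $n$ has both of the following properties with probability at least $1-c_5e^{-c_6n}$.

a. For every $C>0$, every $s\le0$, every penalty allowed in (3), and every polynomial kernel of degree at most $t$, the SVM solution is $\mathbf f=\mathbf 0$. The d.c. algorithm returns $\mathbf 0$ from every starting function whose training margins are all at least $s$.

b. For every $s\in[-1,0]$ and $C\ge c_5/n$, every global minimizer of the linear RSVM with the $L_2$ penalty gives the Bayes rule on the support.

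The starting functions in part a include $\mathbf 0$, the SVM solution, and, when $s<0$, all sufficiently small functions. Both parts cover the value $s=-1/(k-1)$ recommended by Wu and Liu (2007).

### 3.2 A Procedure That Attains the Limit

The following procedure is a version of boosting for multicalibration (Hébert-Johnson, Kim, Reingold, and Rothblum 2018; Globus-Harris, Harrison, Kearns, Roth, and Sorrell 2023). Our contribution is its analysis under (1).

Fix $0<\epsilon\le(1-2\eta)/4$ and $0<\kappa\le1$. Partition the probability simplex into $M=M(k,\epsilon)$ cells of $\ell_1$ diameter at most $\epsilon$, and choose a point $\boldsymbol\pi^c$ in each cell $c$. Put $\nu=(\kappa\epsilon/M)^2/4$. Let $\Lambda(u)=u^2$ for $0\le u\le2$ and $\Lambda(u)=4u-4$ for $u>2$. Let $\mathbf e_j$ be the $j$th unit vector.

**Algorithm 1.**

1. Set $\mathbf q(\mathbf x)\equiv(1/k,\dots,1/k)$.
2. Let $c(\mathbf x)$ be the cell containing $\mathbf q(\mathbf x)$, and let $V=E\|\mathbf e_Y-\mathbf q(\mathbf X)\|^2$. With one function $\mathbf f_c=\mathbf h_c+\mathbf b_c$ for each cell, minimize to within $\nu$
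$$\sum_c\|\mathbf h_c\|^2+E\,\Lambda\big(\|\mathbf e_Y-\mathbf q(\mathbf X)-\mathbf f_{c(\mathbf X)}(\mathbf X)\|\big).$$
3. If the value obtained is below $V-\nu$, replace $\mathbf q(\mathbf x)$ by the projection of $\mathbf q(\mathbf x)+\mathbf f_{c(\mathbf x)}(\mathbf x)$ onto the simplex, and return to step 2. Otherwise, stop and predict $\arg\max_j\pi_j^{c(\mathbf x)}$.

Call a probability vector $\boldsymbol\pi$ *$l$-flat* if $\max_j\pi_j\le(1-\eta-2\epsilon)/l$. A *$\kappa$-witness* for $\boldsymbol\pi$ is a function $\mathbf Q\in\mathcal H^k$ with $\|\mathbf Q\|\le1$ such that, almost surely,
$$\langle\mathbf p(\mathbf X)-\mathbf q,\mathbf Q(\mathbf X)\rangle\ge\kappa$$
for all probability vectors $\mathbf q$ with $\|\mathbf q-\boldsymbol\pi\|_1\le\epsilon$. A witness is a direction of descent on every subset of the input space. Constants in the next two propositions depend only on $k$ and $\epsilon$.

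**Proposition 2.** Algorithm 1 has cost $O(\kappa^{-2})$. If every $l$-flat vector has a $\kappa$-witness, then its accuracy is at least $\max\{1/k,(1-\eta)/l\}-5\epsilon$.

**Proposition 3.** Under (1), every $l$-flat vector has a $\kappa$-witness for the kernel $K_t$ in each of the following cases:

a. $l=k-1$, $t=1$, and $\kappa=\epsilon\gamma/\sqrt k$.

b. $l=2^d-1<k-1$, $t=O(1)$, and $\kappa=(\gamma/2)^{O(1)}$.

c. $l=1$, $t=O(\log(2/\gamma))$, and $\kappa=\exp\{-O(\log^2(2/\gamma))\}$.

After $\epsilon$ is reduced, Propositions 2 and 3 give Theorem 2 and Theorem 3b.

## 4. AN EXAMPLE

Table 1 gives 400 observations whose empirical distribution is 1-blind. The inputs are left unscaled so that the arithmetic can be checked by hand.

Table 1. Class counts at six input points

| $(x_1,x_2)$ | Class 1 | Class 2 | Class 3 |
|---|---|---|---|
| $(-1,1)$ | 180 | 0 | 0 |
| $(-1,-1)$ | 0 | 180 | 0 |
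| $(-35,1)$ | 9 | 0 | 1 |
| $(-35,-1)$ | 0 | 9 | 1 |
| $(1,189)$ | 0 | 1 | 9 |
| $(1,-189)$ | 1 | 0 | 9 |

Every point has a class with frequency at least .9. The linear function $(x_2,-x_2,190x_1)$ selects that class with margin at least 1, and it misclassifies four observations. With $s=-1/2$, its total truncated loss is 6.

However, all three class means equal $(-2.6,0)$. By Proposition 1 the linear SVM has zero slopes for every $C$. No class holds half of the data, so identity (A.7) in the Appendix shows that its intercept is also zero. The d.c. algorithm stops there, with total loss 400.

## 5. DISCUSSION

A dominating class makes the hinge loss Fisher-consistent, but it does not make the d.c. algorithm reliable, even when the linear model is correct. Among sequential convex procedures with polynomial kernels of fixed degree, the accuracy that can be guaranteed is $A(k,d,\eta)$. Theorem 4 shows that truncation itself works on these examples. What fails is the route to the minimizer.

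Our lower bounds do not apply to all algorithms. They do not cover large random starts, starting functions learned from the inputs alone, or penalized intercepts. The distribution in Theorem 1 depends on the degree, and the distribution in Theorem 3a depends on the kernel. Our positive results are stated at the population level. It would be useful to know whether a tractable initialization allows the RSVM to exceed $A$ in high dimension.

## APPENDIX: PROOFS

### Proof of Proposition 1

Suppose that the earlier fits are constant, so that the loss has the form $L(\mathbf z,y)$. For $\mathbf f=\mathbf h+\mathbf b$, blindness gives $E(\mathbf f(\mathbf X)\mid Y)=\bar{\mathbf f}$, where $\bar{\mathbf f}=E\mathbf f(\mathbf X)$. By Jensen's inequality, $EL(\mathbf f(\mathbf X),Y)\ge EL(\bar{\mathbf f},Y)$. The constant $\bar{\mathbf f}$ is feasible and has zero penalty. Hence every minimizer has $\mathbf h=\mathbf 0$, and the result follows by induction.

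### Proof of Theorem 1

*Step 1: Class proportions.* If $m>(1-\eta)k$, let $\boldsymbol\pi$ be uniform. Otherwise, choose $\eta'$ with $\max(0,\eta-\epsilon)<\eta'<\eta$. Spread mass $1-\eta'$ evenly on classes $1,\dots,m$ and mass $\eta'$ evenly on the rest, and note that $\eta/(k-m)\le1/k$. In both cases $\boldsymbol\pi$ is positive, $\max_j\pi_j\le A+\epsilon$, and $\omega:=\sum_{j\le m}\pi_j>1-\eta$.

Let $\Delta_j$ be the set of positive probability vectors with $p_j>1-\eta$, and let $\mathcal V=\{\mathbf v\in\Re^k:\sum_jv_j=0\}$. Define the continuous, positively homogeneous functions
$$\psi_j(\mathbf v)=\sup_{\mathbf p\in\Delta_j}\langle\mathbf p-\boldsymbol\pi,\mathbf v\rangle=(1-\eta)v_j+\eta\max_iv_i-\langle\boldsymbol\pi,\mathbf v\rangle.$$
For nonzero $\mathbf v\in\mathcal V$, we claim that
$$\max\{\psi_j(\mathbf v),\psi_j(-\mathbf v)\}>0\quad\text{for every }j, \tag{A.1}$$
$$\max_{j\le m}\psi_j(\mathbf v)>0. \tag{A.2}$$
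The two terms in (A.1) sum to $\eta(\max_iv_i-\min_iv_i)>0$. For (A.2), let $a=\max_{j\le m}v_j$ and $b=\max_jv_j$. Then
$$\langle\boldsymbol\pi,\mathbf v\rangle\le\omega a+(1-\omega)b\le(1-\eta)a+\eta b.$$
The second inequality is strict if $a<b$. The first is strict if $a=b$, because $\mathbf v$ is not constant.

*Step 2: Duality.* Let $\Omega\subset\Re^d$ carry labels $y(\mathbf x)$. Suppose that every nonzero polynomial map $\mathbf Q:\Re^d\to\mathcal V$ of degree at most $t$ satisfies
$$\psi_{y(\mathbf x)}(\mathbf Q(\mathbf x))>0\quad\text{for some }\mathbf x\in\Omega. \tag{A.3}$$
Consider the vectors $((\mathbf p-\boldsymbol\pi)\mathbf x^\alpha)_{|\alpha|\le t}$, with $\mathbf x\in\Omega$ and $\mathbf p\in\Delta_{y(\mathbf x)}$. They lie in a finite product of copies of $\mathcal V$. By (A.3), every nonzero linear functional on this space is positive on one of them. By the separation theorem, a finite convex combination of them is zero.

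This combination defines a finitely supported distribution with $\mathbf p(\mathbf x)\in\Delta_{y(\mathbf x)}$ and
$$E\{(\mathbf e_Y-\boldsymbol\pi)\mathbf X^\alpha\}=\mathbf 0,\qquad|\alpha|\le t.$$
It has class proportions $\boldsymbol\pi$ and is $t$-blind.

*Step 3: The labels.* Take a binary decision tree with $m$ leaves and depth at most $d$, in which the $i$th split on every path is on the sign of $x_i$. Label the leaves $1,\dots,m$. Because $m<2^d$, some leaf has depth less than $d$.

Let $\Omega$ consist of the points with nonzero coordinates and $x_d\ne1$. Put $y(\mathbf x)=k$ if $x_d>1$, and otherwise let $y(\mathbf x)$ be the leaf reached by $\mathbf x$.

To verify (A.3), write
$$\mathbf Q(\mathbf x)=\sum_\alpha x_1^{\alpha_1}\cdots x_{d-1}^{\alpha_{d-1}}\mathbf c_\alpha(x_d).$$
For $i<d$, substitute $x_i=\sigma_iu^{(t+1)^i}$, where $\sigma_i=\pm1$ and $u\downarrow0$. The label does not depend on $u$, and different $\alpha$ give different powers of $u$. After division by the lowest power present, $\mathbf Q$ tends to $\boldsymbol\sigma^\alpha\mathbf c_\alpha(x_d)$ for one fixed $\alpha$ with $\mathbf c_\alpha\not\equiv\mathbf 0$. It suffices to make $\psi_y$ positive at this limit.

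If some $\alpha_i$ is odd, choose $x_d>1$ with $\mathbf c_\alpha(x_d)\ne\mathbf 0$. Both signs of this vector occur with label $k$, so (A.1) applies.

Otherwise the limit is $\mathbf c_\alpha(x_d)$. Let $\mathbf vx_d^a$ be its lowest term, which dominates as $x_d\to0$. If $a$ is odd, then both $\mathbf v$ and $-\mathbf v$ occur as limiting directions in a leaf of depth less than $d$, and (A.1) applies. If $a$ is even, then $\mathbf v$ occurs in every leaf, and (A.2) applies. This proves (A.3).

*Step 4: Linearity.* For a leaf $j$ with sign path $(\sigma_1,\dots,\sigma_r)$, put
$$f_j(\mathbf x)=\sum_{i\le r}B^{-i}\sigma_ix_i. \tag{A.4}$$
Put $f_k=B(x_d-1)$, and $f_j=-1$ for $m<j<k$.

If $\mathbf x$ reaches leaf $j$, then $f_j(\mathbf x)\ge0$. If the path of another leaf $j'$ first differs at depth $i$, then
$$f_j(\mathbf x)-f_{j'}(\mathbf x)=2B^{-i}|x_i|+O(B^{-i-1}).$$
Moreover, $f_k(\mathbf x)\to\pm\infty$ as $B\to\infty$, with the sign of $x_d-1$. For large $B$, therefore, $y(\mathbf x)$ is the unique maximizer at each of the finitely many support points. Rescaling the inputs and the coefficients preserves blindness and gives (1) for some $\gamma>0$.

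### Proof of Proposition 2

The loss is convex and 4-Lipschitz, and $\mathbf q$ is a function of the earlier fits. Projection onto the simplex does not increase the distance to $\mathbf e_Y$, and it leaves a squared distance of at most 2. Because $\Lambda(u)\ge\min(u^2,2)$, each update lowers $V$ by more than $\nu$. Initially $V\le1$, so there are at most $1+1/\nu$ steps. This gives the cost.

At termination, every candidate has objective at least $V-2\nu$. We test two candidates, using $\Lambda(u)\le u^2$. Write $I_c$ for the indicator of $c(\mathbf X)=c$, and $P_c=EI_c$.

First, suppose that $\boldsymbol\pi^c$ is $l$-flat, with witness $\mathbf Q$. Take $\mathbf h_c=a\mathbf Q$ and set everything else to zero. Because $\|\mathbf Q(\mathbf x)\|\le1$, the objective is at most $V-2a\kappa P_c+2a^2$. The choice $a=\kappa P_c/2$ gives $P_c\le\epsilon/M$. The flat cells thus have total probability at most $\epsilon$.

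Second, for any cell $c$ and class $j$, take $\mathbf b_c=a\mathbf e_j$ with $a=E\{I_c(1_{\{Y=j\}}-q_j)\}$. The objective is at most $V-a^2$, so $|a|\le\epsilon/M$.

The accuracy is therefore at least $\sum_cP_c\max_j\pi_j^c-2\epsilon$. A cell that is not flat has $\max_j\pi_j^c\ge\max\{1/k,(1-\eta)/l\}-2\epsilon$. The bound follows.

### Proof of Proposition 3

Call $\|\mathbf w\|+|b|$ the *size* of the affine function $\mathbf w^T\mathbf x+b$. The feature map $\{(1,\mathbf x)/\sqrt2\}^{\otimes t}$ shows that a product of at most $t$ affine functions has norm at most $2^{t/2}$ times the product of their sizes.

Fix an $l$-flat $\boldsymbol\pi$. In what follows, $\mathbf q$ is any probability vector with $\|\mathbf q-\boldsymbol\pi\|_1\le\epsilon$. Also, $\mathbf p$ is any probability vector with $p_y\ge1-\eta$, where $y$ is the winning class at the point considered. We call $\langle\mathbf p-\mathbf q,\mathbf v\rangle$ the *gain* of $\mathbf v$. A vector in $[0,1]^k$ has gain between $-1$ and 1. Flatness gives
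$$\langle\mathbf p-\mathbf q,\mathbf 1_S\rangle\ge\epsilon\qquad\text{if }y\in S\text{ and }|S|\le l. \tag{A.5}$$

*Part a.* Flatness implies $\pi_j\ge\eta+2\epsilon$, and hence $q_j\ge\eta+\epsilon$, for all $j$. The gain of $\mathbf f^\circ$ is
$$\sum_{j\ne y}(q_j-p_j)(f_y^\circ-f_j^\circ)\ge\epsilon\gamma.$$
Because $\|\mathbf f^\circ\|\le\sqrt k$, the function $\mathbf f^\circ/\sqrt k$ is a witness.

*Part b.* Let $S_+$ and $S_-$ be disjoint sets of at most $l$ classes each. Consider vectors $\mathbf v\in[0,1]^k$ that equal 1 on $S_+$ and 0 on $S_-$. For these, $\langle\boldsymbol\pi,\mathbf v\rangle$ ranges over $[\pi(S_+),1-\pi(S_-)]$. By flatness, this interval meets $[\eta+2\epsilon,1-\eta-2\epsilon]$. Hence one such $\mathbf v$ has
$$\text{gain}\ge\epsilon\ \text{ if }y\in S_+,\qquad\text{gain}\le-\epsilon\ \text{ if }y\in S_-. \tag{A.6}$$

We first construct a rational function with gain at least $\epsilon/4$, and then clear its denominator.

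*Step 1: Tests.* Consider any linear rule $\mathbf f$ whose differences $f_i-f_j$, $i<j$, have size at most 1 and are not identically zero. These differences and the constant 1 make up an indexed family of $F=1+\binom k2$ *forms* $\phi_e$. Call $\mathbf x\in\Re^d$ *generic* if no form vanishes there. At a generic point, the signs of the forms determine the winner.

A *circuit* is a minimal linearly dependent subfamily. For each circuit, fix a relation $\sum_ea_e\phi_e=0$, in which all coefficients are nonzero. A *test* $\tau$ is either a pair $(u,u')=(a_e\phi_e,a_{e'}\phi_{e'})$ of terms in one of these relations, or a pair $(\phi_e,\phi_{e'})$ of two forms. Scale each pair so that its larger coefficient has absolute value 1, and put
$$z_\tau(\mathbf x)=\frac{2uu'}{u^2+u'^2}\in[-1,1].$$
The sign of $z_\tau$ determines the relative sign of its two forms. The number $N$ of tests is bounded in terms of $k$.

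Let $\theta=1/F$. At a generic point, every circuit has a test with $z_\tau\le-\theta$. Indeed, if $u$ is the term of largest magnitude in the relation, then some term $u'$ of opposite sign has $\theta|u|\le|u'|\le|u|$.

*Step 2: Cuts.* A *cut* $\Pi$ is a partition of the forms into $d+1$ nonempty blocks. Let $N'$ be the number of cuts. A test *crosses* $\Pi$ if its forms lie in different blocks. Define
$$D_\Pi=\sum_{\tau\text{ crossing }\Pi}z_\tau^2,\qquad U_\Pi=\{\mathbf x\text{ generic}:D_\Pi(\mathbf x)<\theta^2\}.$$
Note that $D_\Pi>0$ at generic points.

We claim that two forms in the same block have constant relative sign on $U_\Pi$. Add to them one form from each of the other $d$ blocks. These $d+2$ affine functions are dependent, so they contain a circuit, which we fix. At any point of $U_\Pi$, a test of this circuit with $z_\tau\le-\theta$ cannot cross $\Pi$. It must therefore be the test on the two given forms. This proves the claim.

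On $U_\Pi$, all signs are thus determined by $d$ free signs, one for each block that does not contain the constant 1. So at most $2^d$ classes win on $U_\Pi$. Call $\Pi$ *full* if exactly $2^d$ do.

*Step 3: Full cuts.* For a full cut, the winners on $U_\Pi$ correspond one to one with the patterns of free signs. Up to a fixed sign, the sign of a crossing test is one free sign or the product of two different free signs. It therefore splits the winners into disjoint sets of size $2^{d-1}\le l$.

By (A.6), there is $\mathbf v_{\Pi\tau}\in[0,1]^k$ such that $z_\tau\mathbf v_{\Pi\tau}$ has gain at least $\epsilon|z_\tau|$ on $U_\Pi$. Put
$$\mathbf O_\Pi=D_\Pi^{-1}\sum_{\tau\text{ crossing }\Pi}z_\tau\mathbf v_{\Pi\tau}.$$
Its gain is at least $\epsilon D_\Pi^{-1/2}$ on $U_\Pi$. At all other generic points, its gain is at least $-\sqrt N/\theta$, by the Cauchy–Schwarz inequality.

*Step 4: Away from full cuts.* Set
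$$\delta=\frac{\epsilon\theta}{4N'\sqrt N},\qquad\rho=\frac{\epsilon\delta}2,\qquad\zeta=\frac{\rho}{3\sqrt N}.$$
Call a generic $\mathbf x$ *regular* if $D_\Pi(\mathbf x)\ge\rho^2$ for every full cut. For regular $\mathbf x$, we claim that at most $l$ classes win among the generic points $\mathbf x'$ with $\|\mathbf z(\mathbf x')-\mathbf z(\mathbf x)\|\le2\zeta$.

Suppose first that some cut has $D_\Pi(\mathbf x)<\rho^2$. This cut is not full. Because $\rho+2\zeta\le\theta$, all such $\mathbf x'$ lie in $U_\Pi$, where at most $2^d-1$ classes win.

Otherwise, every cut is crossed by a test with $|z_\tau(\mathbf x)|\ge\rho/\sqrt N>2\zeta$. Viewed as edges on the forms, the tests of this magnitude leave at most $d$ connected components. They keep their signs at $\mathbf x'$, so at most $2^{d-1}$ classes win. This proves the claim.

For $\boldsymbol\xi\in[-1,1]^N$, let $S(\boldsymbol\xi)$ be the set of winners at generic points $\mathbf x'$ with $\|\mathbf z(\mathbf x')-\boldsymbol\xi\|\le\zeta$. Given $\mathbf x$, let the $\xi_\tau$ be independent, each an average of $n_0=\lceil4N/(\epsilon\zeta^2)\rceil$ independent random signs with mean $z_\tau(\mathbf x)$. Define
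$$\mathbf G_0(\mathbf x)=E\,\mathbf 1_{S(\boldsymbol\xi)}\in[0,1]^k.$$
This is a Bernstein polynomial of degree at most $n_0$ in each $z_\tau$.

By Chebyshev's inequality, $\|\boldsymbol\xi-\mathbf z(\mathbf x)\|\le\zeta$ with probability at least $1-\epsilon/4$. On this event $S(\boldsymbol\xi)$ contains the winner at $\mathbf x$, and for regular $\mathbf x$ it has at most $l$ elements. By (A.5), $\mathbf G_0$ has gain at least $\epsilon/2$ at regular points.

*Step 5: A polynomial.* Let $\mathbf G=\mathbf G_0+\delta\sum_{\Pi\text{ full}}\mathbf O_\Pi$. The terms of the sum that have negative gain together subtract at most $\epsilon/4$. At a regular point, the gain of $\mathbf G$ is therefore at least $\epsilon/4$. At any other generic point, one term contributes at least $\delta\epsilon/\rho=2$, so the gain is at least $2-1-\epsilon/4\ge\epsilon/4$.

Put $n_1=n_0+2N'$ and
$$W=\prod_{\Pi\text{ full}}D_\Pi\ \prod_\tau(u_\tau^2+u_\tau'^2)^{n_1}.$$
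The function $\mathbf G\prod_{\Pi\text{ full}}D_\Pi$ is a polynomial of degree at most $n_1$ in each $z_\tau$, with coefficients bounded in terms of $k$ and $\epsilon$. Hence $W\mathbf G$ is a polynomial in $\mathbf x$ whose degree and norm are bounded in terms of $k$ and $\epsilon$.

By continuity, $W\mathbf G$ has nonnegative gain wherever the winner is unique. Suppose further that $\|\mathbf x\|\le1$ and that all forms have magnitude at least $\gamma'$. Then $u_\tau^2+u_\tau'^2\ge\gamma'^2$ for every test. Also $D_\Pi\ge\gamma'^2$, because some test $(\phi_e,\phi_{e'})$ crosses $\Pi$. The gain is then at least $(\epsilon/4)\gamma'^{\,2N'+2Nn_1}$.

*Step 6: Avoiding ties.* For $r=1,\dots,F$, consider the rule
$$f_j^{(r)}=\frac12\Big(f_j^\circ+\frac{rj\gamma}{2kF}\Big).$$
Its differences have size at most 1, and its unique winner is almost surely $y^\circ$. Put $\gamma'=\gamma/(8kF)$. At a given $\mathbf x$, each of the $F-1$ differences has magnitude below $\gamma'$ for at most one $r$. Hence for some $r$ all forms have magnitude at least $\gamma'$.

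Add the polynomials $W\mathbf G$ over those $r$ for which no difference is identically zero. The sum has bounded degree and norm, and its gain is at least $(\gamma/2)^{O(1)}$ almost surely. Normalizing it proves part b.

*Part c.* Let $L=\lceil\log_2(1/\gamma)\rceil$, and choose an integer $r$ with $2k9^{-r}\le\epsilon/2$. Put
$$\varphi(u)=\prod_{i=0}^L(u+2^{-i})^{2r}.$$
For $\gamma\le u\le1$, some $i$ satisfies $2^{-i}\le u\le2^{1-i}$. It follows that $\varphi(-u)\le9^{-r}\varphi(u)$.

Decide the comparisons between pairs of classes independently, letting $i$ beat $j$ with probability proportional to $\varphi(f_i^\circ-f_j^\circ)$. Let $G_j$ be the probability that $j$ beats every other class. Then $\|\mathbf G-\mathbf e_{y^\circ}\|_\infty\le k9^{-r}$, so by (A.5) the gain of $\mathbf G$ is at least $\epsilon/2$.

The common denominator
$$W=\prod_{i<j}\{\varphi(f_i^\circ-f_j^\circ)+\varphi(f_j^\circ-f_i^\circ)\}$$
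is at least $\varphi(0)^{k^2}=2^{-k^2rL(L+1)}$. The polynomial $W\mathbf G$ has degree $O(L+1)$ and norm $2^{O(L+1)}$. Normalizing it proves part c.

### Proof of Theorem 3a

For small $\gamma$ we have $m=k-1$. Take $\boldsymbol\pi$ and $\psi_j$ from the proof of Theorem 1. By compactness, the left sides of (A.1) and (A.2) are at least $c_0\|\mathbf v\|$ for some $c_0>0$. Each $\psi_j$ is 2-Lipschitz. Choose an even integer $\rho$ with $\sum_{r\ge1}(3^k/\rho)^r<c_0/2$. The degree $t\ge1$ is chosen below.

*Step 1: A blind distribution on a grid.* Work in $\Re^{k-1}$, and let $\Omega$ be the grid with coordinates $\pm\rho^{\ell_i}$, $\ell_i\in\{1,\dots,2kt\}$. Label it by a decision tree with $k$ leaves whose $i$th split is on the sign of $x_i$. Choose the tree so that $\{x_1>0\}$ is a leaf with label $k$.

We verify (A.3) by finding a point where one monomial dominates, a property called lopsidedness by Purbhoo (2008). For nonzero $\mathbf Q=\sum_\alpha\mathbf c_\alpha\mathbf x^\alpha$ of degree at most $t$, put
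$$\Theta(\boldsymbol\ell)=\max_{\alpha:\mathbf c_\alpha\ne\mathbf 0}\{\log_\rho\|\mathbf c_\alpha\|+\langle\alpha,\boldsymbol\ell\rangle\}.$$
On a line parallel to an axis, $\Theta$ is convex with slopes in $\{0,\dots,t\}$, so it has at most $t$ breakpoints. Each breakpoint is at distance less than 1 from at most two integers. For each $i$, therefore, $\Theta$ fails to be affine on $[\boldsymbol\ell-\mathbf e_i,\boldsymbol\ell+\mathbf e_i]$ for at most a fraction $1/k$ of the grid values $\boldsymbol\ell$. Hence for some $\boldsymbol\ell$ it is affine on all $k-1$ of these segments.

An index $\alpha$ that attains the maximum at this $\boldsymbol\ell$ also attains it at every $\boldsymbol\ell\pm\mathbf e_i$. With $\mathbf v=\mathbf c_\alpha\rho^{\langle\alpha,\boldsymbol\ell\rangle}$, it follows that
$$\|\mathbf c_\beta\|\rho^{\langle\beta,\boldsymbol\ell\rangle}\le\rho^{-\|\beta-\alpha\|_\infty}\|\mathbf v\|\qquad\text{for all }\beta.$$
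At most $3^{kr}$ indices are at distance $r$ from $\alpha$. So at the points $x_i=\sigma_i\rho^{\ell_i}$,
$$\|\mathbf Q(\mathbf x)-\boldsymbol\sigma^\alpha\mathbf v\|<c_0\|\mathbf v\|/2.$$

If some $\alpha_i$ with $i\ge2$ is odd, take $\sigma_1=1$ and apply (A.1) to class $k$. Otherwise take $\sigma_1=-1$, so that $\boldsymbol\sigma^\alpha$ is constant, and apply (A.2). This proves (A.3), and we obtain a $t$-blind distribution on $\Omega$. With $n_1=\rho^{2kt}$ and $B=2n_1+1$, the rule (A.4) reproduces its labels with margin at least $B^{-k}$.

*Step 2: Hiding the coordinates.* Draw $(\mathbf x,Y)$ from this distribution. Independently for each $i$, draw $n_1$ signs uniformly subject to their sum being $x_i$. Let $\mathbf z$ collect all $n_2=(k-1)n_1$ signs.

On the cube, an elementary symmetric polynomial of degree $r$ is a polynomial of degree at most $r$ in the sum of the coordinates. Thus $E(\prod_{i\in S}z_i\mid\mathbf x)$ is a polynomial in $\mathbf x$ of degree at most $|S|$. The vectors
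$$\mathbf a_S=E\Big\{(\mathbf e_Y-\boldsymbol\pi)\prod_{i\in S}z_i\Big\}$$
therefore vanish for $|S|\le t$. They satisfy $\|\mathbf a_S\|\le1$ for all $S$.

Divide $D=2^tn_2$ coordinates into $n_2$ blocks of length $2^t$. Select one coordinate $v(i)$ and one sign $\xi_i$ for each block. Set $u_{v(i)}=\xi_iz_i$, fill the other coordinates of $\mathbf u$ with independent uniform signs, and take $\mathbf X=\mathbf u/\sqrt D$ as the input.

The vector $\mathbf x$ is a linear function of $\mathbf X$, and the conditional law of $Y$ given $\mathbf X$ is $\mathbf p(\mathbf x)$. The coefficient vectors of the rule have norm at most $D$, so (1) holds with margin $B^{-k}/(2D)$. We have $2DB^k\le C_0^t$ for a constant $C_0$. Taking $t=\lfloor\log(1/\gamma)/\log C_0\rfloor$ and padding with zeros gives a member of $\mathcal P(k,d,\eta,\gamma)$.

Expand the feature map of $K$ on this cube as $\Phi=\sum_T\hat\Phi(T)\prod_{i\in T}u_i$. Parseval's identity gives $\sum_T\|\hat\Phi(T)\|^2\le1$. Moreover,
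$$\mu_j:=E\{(1_{\{Y=j\}}-\pi_j)\Phi(\mathbf X)\}=\sum_{|S|>t}a_{S,j}\,\hat\Phi(v(S))\prod_{i\in S}\xi_i.$$
Now choose the $\xi_i$ and $v(i)$ uniformly and independently. Averaging over the signs removes the cross terms in $\|\mu_j\|^2$. A given set $T$ is contained in the selected coordinates with probability at most $2^{-t|T|}$. So the mean of $\sum_j\|\mu_j\|^2$ is at most $2^{-t^2}$. Fix a choice for which $\mu:=\sum_j\|\mu_j\|\le\sqrt k\,2^{-t^2/2}$.

*Step 3: A constant run.* Suppose that the earlier fits are constant. Let $L^*$ be the infimum of (3) over constants. By Jensen's inequality and the Lipschitz condition, the objective at $\mathbf h+\mathbf b$ is at least
$$L^*-R\mu\|\mathbf h\|+\|\mathbf h\|^2/R\ge L^*-R^3\mu^2/4.$$
If $R^4\mu^2\le2$, then some constant is within $1/R$ of the infimum. This condition holds for $R\le\exp\{c_3\log^2(1/\gamma)\}$ when $c_3$ is small. By induction there is a run consisting of constants, and its accuracy is at most $\max_j\pi_j\le A+\epsilon$.

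### Proof of Theorem 4

Here $m\ge2$, so $A<1/2$. Take the distribution constructed for Theorem 1, with $\max_j\pi_j<1/2$. At each support point, every label has positive probability and $p_{y^\circ}>1-\eta$. The arguments below require only that the empirical cell frequencies lie in a fixed neighborhood of the true ones. By Hoeffding's inequality, this has the stated probability.

*Part a.* The vector $\boldsymbol\pi$ lies in the relative interior of the polytope of probability vectors with entries at most $1/2$. The vertices of this polytope are $(\mathbf e_i+\mathbf e_j)/2$, $i\ne j$. Hence there are $a_{ij}=a_{ji}>0$ with $\sum_{j\ne i}a_{ij}=\pi_i$. For a polynomial map $\mathbf f$ of degree at most $t$, blindness gives
$$\Gamma(\mathbf f):=-E\min\mathbf g(\mathbf f(\mathbf X),Y)=E\Big\{\max_{j\ne Y}f_j(\mathbf X)-\sum_{j\ne Y}\frac{a_{Yj}}{\pi_Y}f_j(\mathbf X)\Big\}\ge0. \tag{A.7}$$

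Equality requires that, at each support point and for each $y$, the values $f_j$ with $j\ne y$ all agree. Because $k\ge3$ and $\sum_jf_j=0$, this forces $\mathbf f=\mathbf 0$ on the support. By homogeneity and compactness, $\Gamma(\mathbf f)\ge c\max_{\mathbf x}\|\mathbf f(\mathbf x)\|_\infty$ for some $c>0$, where the maximum is over the support.

If the cell frequencies are within $c/4$ of the true ones in $\ell_1$, then the empirical version $\Gamma_n$ satisfies the same bound with $c/2$. Because $(1-u)_+\ge1-u$, the SVM objective is at least
$$J(\mathbf h)+Cn\{1+\Gamma_n(\mathbf f)\}.$$
Its value at $\mathbf 0$ is $Cn$, so $\mathbf 0$ is its unique minimizer.

When no current margin is below $s$, the d.c. subproblem is the SVM problem. The next iterate is then $\mathbf 0$, which again has no margin below $s$.

*Part b.* Fix a support point. Let $\hat p\ge1-\eta$ be the empirical frequency of $y^\circ$ there, and let $u=\min\mathbf g(\mathbf f,y^\circ)$. Every other class has margin at most $-u$. For $s\in[-1,0]$ we have $T_s(u)+T_s(-u)\ge1-s$. The average loss at the point is therefore at least
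$$\hat pT_s(u)+(1-\hat p)T_s(-u)\ge(1-\hat p)(1-s)+(1-2\eta)T_s(u).$$

The function $\mathbf f^\circ/\gamma$, centered to sum to zero, has average loss exactly $(1-\hat p)(1-s)$ at every support point. Its penalty does not depend on $n$ or $C$. A function with $u\le0$ at some support point has $T_s(u)\ge1$ there, and so its loss term in (2) is larger by at least a constant multiple of $Cn$. Such a function is not a global minimizer once $Cn\ge c_5$, for $c_5$ large enough.
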